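# A Mixed Bode Gain-Phase Relation for MIMO Systems with a Sectorial Low Band

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mixed small gain and small phase theorem describes a system by its matrix phases below a cut-off frequency and its singular values above it. We determine what this description says about the gains inside the right half plane. For a stable square rational system that is sectorial on the closed low band, the logarithmic singular values at any interior point are weakly majorized by a sorted version of Bode's mixed integral. Majorization holds exactly when the system is minimum phase. Conversely, for continuous data, every vector that these inequalities allow is attained up to arbitrarily small errors. The companion relation for phases holds for minimum-phase systems that are sectorial at all frequencies, and can fail when only the low band is sectorial. As applications, we obtain sharp dimension-free gain bounds and a tracking limit for real feedback loops that obey mixed gain and phase bounds.

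## I. Introduction

The gain and phase of a stable single-input single-output (SISO) system cannot be shaped independently. Bode [1, Ch. XIV] showed that a minimum-phase transfer function is determined by its phase on one frequency band and its gain on the complementary band. This mixed relation underlies his ideal cut-off characteristic.

A multiple-input multiple-output (MIMO) system has $n$ gains, namely its singular values. Wherever it is sectorial, it also has $n$ phases [2], [3]. Zhao, Chen and Qiu [4, Theorem 1] certify feedback stability from the phases below a cut-off frequency and the gains above it. These are the data of Bode's mixed relation. It is therefore natural to ask: *how much gain can a MIMO system have, given its low-frequency phases and its high-frequency gains?*

The usual reductions to SISO systems do not settle this question. Matrix phases constrain $u^*Gv$ only when $u$ and $v$ are parallel, so scalar compressions bound the numerical radius and not the singular values. Compound matrices do not help directly either, since they need not be sectorial [2, Sec. 5].

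We show that the answer is obtained by sorting the integrand in Bode's formula. For a stable system that is sectorial on the low band, the sorted integral weakly majorizes the logarithmic gains (Theorem 1). For continuous data there are no other constraints, up to closure (Theorem 2). The relation for phases holds under stronger assumptions (Theorem 3) and is false in general (Example 2). The proof of Theorem 1 has two main steps. An analytic congruence first makes the system unitary on the high band without changing its phases. The result is then multiplied by its mirror image, which turns singular values into eigenvalues.

Multivariable gain-phase relations were studied earlier in [5]–[7], without sectorial phases. In [5], [7], phases are defined through singular vectors, and the relations contain terms that depend on how these vectors vary. Closest in form to our result are the subharmonic bounds of Boyd and Desoer [8] and the integral log-majorizations of [9], [10]. We borrow their use of subharmonicity and compound matrices, but those results need gains on the whole boundary. The work on mixed descriptions, from small gain with passivity [11] to the recent developments [12]–[14], gives stability and robustness conditions. To our knowledge, the range of gains compatible with such a description has not been determined before.

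Section II fixes notation and tools. Section III proves the relation for gains and its converse. Section IV treats phases, and Section V gives applications.

## II. Preliminary

### A. Gains and Phases of Matrices

For $u\in\mathbb R^n$, let $u^\downarrow$ be its non-increasing rearrangement. We write $u\prec_w v$ if $\sum_{i\le k}u_i^\downarrow\le\sum_{i\le k}v_i^\downarrow$ for all $k$, and $u\prec v$ if equality also holds for $k=n$. Entries of $u$ may be $-\infty$. We often use
$$u\prec v+v'\quad\Longrightarrow\quad tu\prec(tv)^\downarrow+(tv')^\downarrow\qquad(t\in\mathbb R).\tag{1}$$

For $A\in\mathbb C^{n\times n}$, let $\lambda(A)$ be the vector of eigenvalues and $\sigma(A)$ the non-increasing vector of singular values, with extreme entries $\bar\sigma(A)$ and $\underline\sigma(A)$. The $k$th compound of $A$ is $\wedge^kA$.

The matrix $A$ is *sectorial* if its numerical range $\mathcal W(A)$ excludes $0$. It is then congruent to $\operatorname{diag}(e^{j\phi_1},\dots,e^{j\phi_n})$, where
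$$\bar\phi=\phi_1\ge\dots\ge\phi_n=\underline\phi,\qquad\bar\phi-\underline\phi<\pi.$$
The phase vector $\phi(A)$ is unique up to a common multiple of $2\pi$, is invariant under congruence, and depends continuously on $A$ [2]. We call $A$ *accretive* if $A+A^*>0$, and then take its phases in $(-\pi/2,\pi/2)$. In this case $\phi(A^*)=(-\phi(A))^\downarrow$, $\phi(A^{-*})=\phi(A)$, and $A^{-*}A$ has eigenvalues $e^{2j\phi_i(A)}$.

**Lemma 1.** *(a) [15, Ch. 9] For invertible $A$ and $B$,*
$$\log|\lambda(AB)|\prec\log\sigma(AB)\prec\log\sigma(A)+\log\sigma(B).$$

*(b) [2, Theorem 6.2] For accretive $A$ and $B$, the product $AB$ has no eigenvalue in $(-\infty,0]$, and the principal arguments satisfy $\angle\lambda(AB)\prec\phi(A)+\phi(B)$.*

### B. Mixed Bode Plots

Let $\mathbb C_+$ be the open right half plane and $\bar{\mathbb C}_+$ its closure, including $\infty$. The imaginary axis always includes $\infty$. Let $\mathcal A$ consist of the functions that are continuous on $\bar{\mathbb C}_+$ and analytic in $\mathbb C_+$.

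A *system* is a rational element $G$ of $\mathcal A^{n\times n}$, so it is proper and stable. Complex coefficients are allowed. A function is *real* if $G(\bar s)=\overline{G(s)}$. Systems are uniformly dense in $\mathcal A^{n\times n}$, and real systems are dense among its real elements. We call $G$ *minimum phase* if $\det G$ has no zero in $\mathbb C_+$.

Fix $\omega_c>0$, and put $\Omega_l=[-\omega_c,\omega_c]$ and $\Omega_h=\{|\omega|\ge\omega_c\}\cup\{\infty\}$. We call $G$ *band-sectorial* if $G(j\omega)$ is sectorial for all $\omega\in\Omega_l$. Its *mixed plot* is
$$p_G(\omega)=\begin{cases}\phi(G(j\omega)),&|\omega|<\omega_c,\\ \log\sigma(G(j\omega)),&|\omega|>\omega_c,\end{cases}$$
with the phases chosen continuously.

For $s\in\mathbb C_+$, let $r(s)=\sqrt{s^2+\omega_c^2}$ be the principal root. Bode's kernel is
$$k_s(\omega)=\frac{j\,r(s)}{\pi(s-j\omega)\sqrt{|\omega_c^2-\omega^2|}}\times\begin{cases}1,&|\omega|<\omega_c,\\-\operatorname{sgn}\omega,&|\omega|>\omega_c.\end{cases}$$
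For an $\mathbb R^n$-valued function $p$, define the *sorted integrals*
$$\Gamma_s(p)=\int_{\mathbb R}\big[\operatorname{Re}k_s(\omega)\,p(\omega)\big]^\downarrow d\omega,\qquad
\Phi_s(p)=\int_{\mathbb R}\big[\operatorname{Im}k_s(\omega)\,p(\omega)\big]^\downarrow d\omega.$$

### C. Strip Coordinates and Analytic Tools

Given $s\in\mathbb C_+$, write $s=\omega_c\tan(x+jy_0)$ with $0<x<\pi/2$. The map $w\mapsto\omega_c\tan(w+jy_0)$ takes the strip
$$\mathcal S=\{0<\operatorname{Re}w<\pi/2\}$$
conformally onto $\mathbb C_+$, and takes $x$ to $s$. In the proofs we regard functions on $\mathbb C_+$ as functions of $w$.

The left line $w=jy$ is the low band, with $\omega=\omega_c\tanh(y+y_0)$. The right line $w=\pi/2+jy$ is the high band, with $\omega=\omega_c\coth(y+y_0)$. On these lines the measure $k_s(\omega)d\omega$ becomes, respectively,
$$\frac{j\,dy}{\pi\sin(x-jy)}=(\kappa_l+j\chi_l)\,dy,\qquad\frac{dy}{\pi\cos(x-jy)}=(\kappa_h+j\chi_h)\,dy,$$
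where
$$\begin{aligned}
\kappa_l&=\frac{-\cos x\sinh y}{\pi(\sin^2x+\sinh^2y)},&\qquad\kappa_h&=\frac{\cos x\cosh y}{\pi(\cos^2x+\sinh^2y)},\\
\chi_l&=\frac{\sin x\cosh y}{\pi(\sin^2x+\sinh^2y)},&\qquad\chi_h&=\frac{-\sin x\sinh y}{\pi(\cos^2x+\sinh^2y)}.
\end{aligned}$$
Thus $\kappa_l$ and $\chi_h$ are odd in $y$, while $\kappa_h$ and $\chi_l$ are even and positive. Direct integration gives
$$\int\kappa_h\,dy=\int\chi_l\,dy=1,\qquad\int|\kappa_l|\,dy=\frac2\pi\log\cot\frac x2.\tag{2}$$
We write $p_l(y)$ and $p_h(y)$ for the values of a plot on the two lines.

Let $\mathcal D=\{|\operatorname{Re}w|<\pi/2\}$. The variable $z=\tan(w/2)$ maps $\mathcal D$ onto the unit disk. It identifies $\bar{\mathbb C}_+$ with the closed right half disk, $\Omega_l$ with its diameter, and $\Omega_h$ with its arc. For a function $T$ on $\mathcal D$, put $T^\sim(w)=T(-\bar w)^*$. Then $T^\sim=T^*$ on the left line of $\mathcal S$.

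**Lemma 2.** *(a) [8], [16] If $F$ is an analytic matrix function, then the logarithms of its norm and of its spectral radius are subharmonic.*

*(b) [17] Let $W$ be a measurable positive definite function on the unit circle, with $W$ and $W^{-1}$ bounded. Then $W=T^*T$ almost everywhere, for some $T$ such that $T$ and $T^{-1}$ are bounded and analytic in the disk.*

For a scalar function $q$, let $\hat q$ denote $\operatorname{Im}q(j\omega)$ on the low band and $\operatorname{Re}q(j\omega)$ on the high band.

**Lemma 3.** *Let $u$ and $v$ be real-valued continuous functions on $\Omega_l$ and $\Omega_h$, and let $\epsilon>0$. There is $q\in\mathcal A$ such that $\hat q$ is uniformly within $\epsilon$ of $u$ on the low band and of $v$ on the high band. If $u$ is odd and $v$ is even, then $q$ can be chosen real.*

*Proof.* Put $\zeta=-jz$, which is real on the diameter. Choose a real polynomial $Q_1$ such that $Q_1(\zeta)$ approximates $u$ there. The arc is a half circle in the $\zeta$-plane with endpoints $\pm1$. Hence $v-\operatorname{Re}(jQ_1(\zeta))$ can be approximated on it by a cosine polynomial $\operatorname{Re}Q_2(\zeta)$, where $Q_2$ is a real polynomial. Take $q=jQ_1(\zeta)+Q_2(\zeta)$. In the symmetric case, replace $q(s)$ by $(q(s)+\overline{q(\bar s)})/2$. ∎

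## III. The Mixed Relation for Gains

### A. A Relation for Eigenvalues

**Lemma 4.** *Let $L$ be a bounded analytic matrix function on $\mathbb C_+$. Using its almost-everywhere boundary values, let $p=\operatorname{Im}\lambda(L)$ on the low band and $p=\operatorname{Re}\lambda(L)$ on the high band. Then, for $s\in\mathbb C_+$,*
$$\operatorname{Re}\lambda(L(s))\prec\Gamma_s(p),\qquad\operatorname{Im}\lambda(L(s))\prec\Phi_s(p).$$

*Proof.* The harmonic measure of $\mathcal S$ at $x$ has the densities
$$\mu_l=\frac{\sin x\cos x}{\pi(\sin^2x+\sinh^2y)},\qquad\mu_h=\frac{\sin x\cos x}{\pi(\cos^2x+\sinh^2y)}$$
on the left and right lines. Let $m(w)=\sin w/\sin x$, so that $m(x)=1$. For every $\lambda\in\mathbb C$,
$$\operatorname{Re}\big(m(jy)\lambda\big)\mu_l=\kappa_l\operatorname{Im}\lambda,\qquad
\operatorname{Re}\big(m(\tfrac\pi2+jy)\lambda\big)\mu_h=\kappa_h\operatorname{Re}\lambda.\tag{3}$$

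Let $u_k(w)$ be the sum of the $k$ largest entries of $\operatorname{Re}\lambda(m(w)L(w))$. This is the logarithm of the spectral radius of $\wedge^ke^{mL}$, so it is subharmonic. It is also continuous and $O(e^{|\operatorname{Im}w|})$.

Bound $u_k(x)$ by the harmonic average of $u_k$ over the boundary of the rectangle $\delta<\operatorname{Re}w<\pi/2-\delta$, $|\operatorname{Im}w|<R$. The horizontal sides have harmonic measure $O(e^{-2R})$, so their contribution vanishes as $R\to\infty$. The densities on the resulting vertical lines are $O(e^{-2|y|})$, uniformly for small $\delta$. Dominated convergence as $\delta\to0$ therefore gives
$$u_k(x)\le\int u_k(jy)\mu_l\,dy+\int u_k(\tfrac\pi2+jy)\mu_h\,dy.$$
By (3), the right side is the $k$th partial sum of $\Gamma_s(p)$. Applying this also to $-L$ gives equality for $k=n$.

For the second relation, take $m(w)=-j\cos w/\cos x$. Then $m(x)=-j$, and (3) holds with $\chi_l,\chi_h$ in place of $\kappa_l,\kappa_h$. ∎

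For $n=1$, Lemma 4 is Bode's formula
$$q(s)=\int k_s(\omega)\hat q(\omega)\,d\omega.\tag{4}$$
Sorting commutes with adding a multiple of $\mathbf 1=(1,\dots,1)$. Hence
$$\Gamma_s(p+\hat q\mathbf 1)=\Gamma_s(p)+\operatorname{Re}q(s)\mathbf 1,\qquad
\Phi_s(p+\hat q\mathbf 1)=\Phi_s(p)+\operatorname{Im}q(s)\mathbf 1.\tag{5}$$

The real part of (4), and so the first identity in (5), also holds when $e^q$ is one of
$$\frac{s-j\omega_0}{s+1},\qquad\frac1{s+1}.\tag{6}$$
To see this, replace the numerators by $s+\epsilon-j\omega_0$ and $1+\epsilon s$, and let $\epsilon\downarrow0$. The phases converge boundedly and the logarithmic gains converge monotonically.

### B. Majorization of the Gains

**Theorem 1 (Mixed Relation for Gains).** *Let $G$ be a band-sectorial system and let $s\in\mathbb C_+$. Then*
$$\log\sigma(G(s))\prec_w\Gamma_s(p_G).\tag{7}$$
*Moreover, $\log\sigma(G(s))\prec\Gamma_s(p_G)$ if and only if $G$ is minimum phase.*

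*Proof.* In Steps 1–4 we assume that $G$ is invertible on the imaginary axis. These steps apply to any such band-sectorial $G\in\mathcal A^{n\times n}$.

*Step 1: centering the phases.* By Lemma 3, choose $q\in\mathcal A$ whose imaginary part is close to $(\bar\phi(G)+\underline\phi(G))/2$ on $\Omega_l$. By (5), replacing $G$ by $e^{-q}G$ shifts both sides of (7) equally. We may therefore assume that all phases on $\Omega_l$ lie in $[-\pi/2+\delta,\pi/2-\delta]$, for some $\delta\in(0,\pi/2)$.

*Step 2: removing zeros.* Suppose that $G(w_0)v=0$, where $w_0\in\mathcal S$ and $\|v\|=1$. Put
$$z_0=\tan\frac{w_0}2,\qquad\beta=\frac{z-z_0}{1-\bar z_0z},\qquad\Theta=I+(\beta-1)vv^*.\tag{8}$$
The function $G\Theta^{-1}=G+(\beta^{-1}-1)Gvv^*$ has a removable singularity at $w_0$. The only zero of $\beta^\sim$ is at $-\bar w_0$, outside the closure of $\mathcal S$. Thus
$$G_1=(\Theta^\sim)^{-1}G\Theta^{-1}$$
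belongs to $\mathcal A^{n\times n}$, and its determinant has one zero fewer.

On the left line, $G_1$ is congruent to $G$. On the right line, $\Theta$ and $\Theta^\sim$ are unitary. Hence $p_{G_1}=p_G$. Both $\Theta(x)$ and $\Theta^\sim(x)$ are contractions with determinant of modulus less than $1$. It follows that $\sigma_i(G(x))\le\sigma_i(G_1(x))$ for all $i$, and that $|\det G(x)|=c|\det G_1(x)|$ with $c<1$.

There are finitely many zeros. It therefore suffices to prove (7), with $\prec$, when $G^{-1}\in\mathcal A^{n\times n}$.

*Step 3: removing the high-frequency gains.* By Lemma 2(b), there is a function $T$ on $\mathcal D$, with $T$ and $T^{-1}$ bounded and analytic, such that almost everywhere
$$T^*T=G^*G\ \text{ on }\operatorname{Re}w=\tfrac\pi2,\qquad T^*T=I\ \text{ on }\operatorname{Re}w=-\tfrac\pi2.$$
Define $U$ on $\mathcal S$ by $G=T^\sim UT$. Then $U$ and $U^{-1}$ are bounded and analytic. On the left line, $U$ is congruent to $G$, so its phases are $p_l(y)$. On the right line, $T^\sim$ and $GT^{-1}$ are unitary almost everywhere, and so is $U$. Lemma 1(a) gives
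$$\log\sigma(G(x))\prec\log\sigma(T(-x))+\log\sigma(U(x))+\log\sigma(T(x)).\tag{9}$$

The functions $\log\|\wedge^kT\|$ are bounded and subharmonic on $\mathcal D$, and harmonic for $k=n$. They vanish on $\operatorname{Re}w=-\pi/2$. The Poisson formula for $\mathcal D$ yields
$$\log\sigma(T(\pm x))\prec\int\frac{\cos x}{2\pi(\cosh y\mp\sin x)}\,p_h(y)\,dy.$$
The two kernels add up to $\kappa_h$, so
$$\log\sigma(T(-x))+\log\sigma(T(x))\prec\int\kappa_hp_h\,dy.\tag{10}$$

*Step 4: the mirror product.* Put
$$M(w)=U(\bar w)^*U(w).$$
Then $M$ and $M^{-1}$ are bounded and analytic on $\mathcal S$, and $M(x)=U(x)^*U(x)$. On the right line, $M$ is unitary. On the left line, Lemma 1(b) gives
$$\angle\lambda(M(jy))\prec p_l(y)+(-p_l(-y))^\downarrow.\tag{11}$$
In particular, for some $R>1$, the eigenvalues on the left line belong to
$$Y=\{\lambda:\ R^{-1}\le|\lambda|\le R,\ |\angle\lambda|\le\pi-2\delta\}.$$

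We claim that the eigenvalues of $M(w)$ belong to $Y$ for all $w\in\mathcal S$. Let $X$ be the union of $Y$ and the unit circle. Its complement in the Riemann sphere has two components, one containing $0$ and the other containing $\infty$. The same is true of $X\cup\{\lambda_0\}$ for any nonzero $\lambda_0\notin X$. By Runge's theorem, there is a Laurent polynomial $f$ with $|f|\le1$ on $X$ and $|f(\lambda_0)|>1$.

For each integer $\nu\ge1$, the bounded analytic function $\operatorname{tr}f(M)^\nu$ has boundary modulus at most $n$ almost everywhere. Hence $|\operatorname{tr}f(M(w))^\nu|\le n$ for all $\nu$ and $w$. This forces the spectral radius of $f(M(w))$ to be at most $1$. So $\lambda_0$ is not an eigenvalue of $M(w)$, and all eigenvalues lie in $X$.

Now suppose that $\lambda_0\in X\setminus Y$ is an eigenvalue of $M(w_0)$. The function $\det(\lambda_0I-M)$ is not identically zero, because it does not vanish on the left line. By Hurwitz's theorem, every $\lambda$ close to $\lambda_0$ is an eigenvalue of $M(w)$ for some $w$ near $w_0$. Some such $\lambda$ lie outside $X$, which is a contradiction. The claim follows.

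The principal logarithm $L=\log M$, defined by a Cauchy integral around $Y$, is therefore bounded and analytic. Its eigenvalues are imaginary on the right line. By Lemma 4, (11), (1) and the oddness of $\kappa_l$,
$$\begin{aligned}
2\log\sigma(U(x))&\prec\int\big[\kappa_l(y)\,\angle\lambda(M(jy))\big]^\downarrow dy\\
&\prec\int\Big(\big[\kappa_l(y)p_l(y)\big]^\downarrow+\big[\kappa_l(-y)p_l(-y)\big]^\downarrow\Big)dy
=2\int[\kappa_lp_l]^\downarrow dy.
\end{aligned}$$
Together with (9) and (10), this gives $\log\sigma(G(s))\prec\Gamma_s(p_G)$.

*Step 5: zeros on the axis.* Let $G$ be any band-sectorial system. Its logarithmic gains are bounded above, and their sum $\log|\det G|$ is integrable against $\operatorname{Re}k_s$ on the high band. So $\Gamma_s(p_G)$ is finite.

The eigenvalues of $G(j\omega)$ trace a set with empty interior. Choose complex numbers $\epsilon_\nu\to0$ such that $G+\epsilon_\nu I$ is invertible on the axis. For large $\nu$ these systems are band-sectorial, so they satisfy (7). Their phases converge uniformly on $\Omega_l$. On $\Omega_h$, the partial sums of their logarithmic gains converge pointwise and are uniformly bounded above. Since $\kappa_h>0$, Fatou's lemma gives (7) for $G$.

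Finally, the sum of the entries of $\Gamma_s(p_G)$ is $\Gamma_s(p_{\det G})$. Divide $\det G$ by factors of the form (6) until it has no zero on the axis. This does not change $\log|\det G(s)|-\Gamma_s(p_{\det G})$. By Steps 1–4 with $n=1$, this difference vanishes exactly when $\det G$ has no zero in $\mathbb C_+$. ∎

By (5) and (6) with $\omega_0=0$, Theorem 1 also holds for $(1+1/s)^\nu G$, where $\nu$ is a nonnegative integer. This permits the same number of integrators in every channel.

### C. The Exact Range of Gains

Call $p$ an *admissible plot* if its entries are non-increasing in the index, its restrictions to the two bands extend to finite continuous functions on $\Omega_l$ and $\Omega_h$, and $p_1-p_n<\pi$ on $\Omega_l$. Call it *symmetric* if $p(-\omega)=(-p(\omega))^\downarrow$ on the low band and $p(-\omega)=p(\omega)$ on the high band.

A non-increasing vector $v\in\mathbb R^n$ is *attainable* at $s$ if there are band-sectorial systems $G_\nu$ such that $p_{G_\nu}\to p$ uniformly and $\log\sigma(G_\nu(s))\to v$.

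**Theorem 2 (Converse).** *Let $p$ be admissible, let $s\in\mathbb C_+$, and let $v\in\mathbb R^n$ be non-increasing.*

*(a) The vector $v$ is attainable by minimum-phase systems if and only if $v\prec\Gamma_s(p)$.*

*(b) It is attainable if and only if $v\prec_w\Gamma_s(p)$.*

*If $p$ is symmetric and $s$ is real, then real systems suffice in both cases.*

*Proof.* Necessity follows from Theorem 1, because $k_s$ is integrable. For sufficiency, put $\kappa=\operatorname{Re}k_s$ and first let $v\prec\Gamma_s(p)$. Steps 1–3 do not use the ordering of $v$.

*Step 1: distributing the plot among the channels.* By Rado's theorem [15], $v$ is a convex combination $\sum_\Pi t_\Pi\Pi\,\Gamma_s(p)$ over permutation matrices $\Pi$. Cut a large frequency interval into short intervals, and cut each of these into pieces of relative lengths $t_\Pi$. On the piece belonging to $\Pi$, apply $\Pi$ to the integrable function $[\kappa p]^\downarrow$. The resulting integral tends to $v$ as the partition is refined and the interval grows.

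The function $\kappa$ changes sign only finitely often. Hence there is a piecewise constant permutation $\Pi(\omega)$, with finitely many jumps, such that $d(\omega)=\Pi(\omega)p(\omega)$ makes $\int\kappa d\,d\omega$ as close to $v$ as we wish. By changing $\Pi$ on sets of small $|\kappa|$-measure, we make it constant near $\infty$ and make each jump inside a band a transposition. Continuity across $\pm\omega_c$ is not needed.

In the symmetric case with $s$ real, $[\kappa p]^\downarrow$ is even. We then do this on $\omega>0$ with target $v/2$, taking $\Pi=I$ near $0$. We extend $d$ as an odd function on the low band and an even function on the high band. The jump at $0$ exchanges the disjoint pairs $(i,n+1-i)$. All choices below are then made symmetrically.

*Step 2: smoothing the exchanges.* Surround the jumps by short disjoint intervals. Suppose that on such an interval $J$, the positions $i<k$ exchange the values $c(\omega)\pm\delta(\omega)$. Let $\tau$ decrease affinely from $1$ to $-1$ across $J$, and redefine
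$$d_i=c+\eta,\qquad d_k=c-\eta,\qquad\eta=\tau\delta.$$
Now $d$ is continuous on each band, and $\int\kappa d\,d\omega$ has changed arbitrarily little. On $J$ put
$$\rho_{ik}=\begin{cases}2\sqrt{\sin^2\delta-\sin^2\eta},&J\subset\Omega_l,\\2\sqrt{\sinh^2\delta-\sinh^2\eta},&J\subset\Omega_h.\end{cases}$$
Put $\rho_{ik}=0$ wherever this pair is not being exchanged. Each $\rho_{ik}$ is continuous on the whole axis.

An off-diagonal entry $f$ with $|f|=\rho_{ik}$ restores the plot exactly. To check this, consider
$$B_l=\begin{bmatrix}e^{j\eta}&f\\0&e^{-j\eta}\end{bmatrix},\qquad B_h=\begin{bmatrix}e^{\eta}&f\\0&e^{-\eta}\end{bmatrix}.$$
On the low band, $|\eta|\le|\delta|<\pi/2$. The Hermitian part of $B_l$ has positive diagonal and determinant $\cos^2\delta>0$, so $B_l$ is accretive. The skew-Hermitian part of $e^{-j\delta}B_l$ is singular, because $\sin(\delta-\eta)\sin(\delta+\eta)=|f|^2/4$. So $\delta$ is a phase of $B_l$. Since $\det B_l=1$, the other phase is $-\delta$. On the high band, $\det B_h=1$ and $\operatorname{tr}B_h^*B_h=2\cosh2\delta$, so the singular values of $B_h$ are $e^{\pm\delta}$.

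*Step 3: realization.* By Lemma 3, choose $q_i\in\mathcal A$ with $\hat q_i$ uniformly close to $d_i$. By trigonometric approximation and the Fejér–Riesz theorem, choose scalar systems $f_{ik}$ whose moduli on the axis are uniformly close to $\rho_{ik}$. Multiply each $f_{ik}$ by the first-order all-pass factor that vanishes at $s$. Let $N$ be the strictly upper triangular matrix with these entries, and set
$$G=\Delta(I+N)\Delta,\qquad\Delta=\operatorname{diag}(e^{q_i/2}).$$
Then $\det G$ has no zero in $\bar{\mathbb C}_+$, and $G(s)=\operatorname{diag}(e^{q_i(s)})$. By (4), $\log|G_{ii}(s)|$ is close to $v_i$.

On the low band, a positive diagonal congruence removes the moduli of $\Delta$. On the high band, diagonal unitary factors remove its arguments. Suppose first that $\hat q_i=d_i$ and $|f_{ik}|=\rho_{ik}$ held exactly. Up to a permutation, the remaining matrix would be a direct sum of scalars and blocks $e^{jc}B_l$ or $e^cB_h$. By Step 2, its phases or logarithmic gains would be exactly $p(\omega)$.

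As $\omega$ and the arguments of the $f_{ik}$ vary, these exact matrices form a compact set of sectorial matrices on the low band and a compact set of invertible matrices on the high band. By uniform continuity, sufficiently good approximations make $G$ band-sectorial, with $p_G$ uniformly close to $p$. Replacing the diagonal entries of $\Delta$ by close rational approximations proves (a).

*Step 4: weak majorization.* If $v\prec_w\Gamma_s(p)$, there is a vector $u\prec\Gamma_s(p)$ with $v\le u$ entrywise [15, 5.A.9]. Construct $G$ for $u$ as above. Let $z_0$ in (8) range over the real interval $(\tan(x/2),1)$. Then
$$|\beta(x)\beta^\sim(x)|=\frac{z_0^2-\tan^2(x/2)}{1-z_0^2\tan^2(x/2)}$$
takes every value in $(0,1)$. Choose $\beta_i$ so that this value is $e^{v_i-u_i}$, taking $\beta_i=1$ if $v_i=u_i$.

With $\Theta=\operatorname{diag}(\beta_i)$, the function $\Theta^\sim G\Theta$ has the same plot as $G$, and its logarithmic gains at $s$ are close to $v$. It is invertible on the axis, and it is real in the symmetric case. Rational approximation proves (b). ∎

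**Example 1.** Let $G_0$ be the constant $2\times2$ rotation through an angle $\alpha\in(0,\pi/2)$. Its phases are $\pm\alpha$ and both gains are $1$. At a real point $s=a>0$ we have $\cot(x/2)=(\omega_c+r(a))/a$. By (2) and Theorem 2, real minimum-phase systems whose plots tend to that of $G_0$ attain exactly the gains $(g,1/g)$ with
$$1\le g\le\Big(\frac{\omega_c+r(a)}a\Big)^{2\alpha/\pi}.$$
For a minimum-phase SISO system, the corresponding range is a single point.

## IV. The Mixed Relation for Phases

The imaginary part of (4) also has a MIMO version, but it needs more than sectoriality on the low band.

**Theorem 3 (Mixed Relation for Phases).** *Let $G$ be a minimum-phase system that is sectorial at every frequency, including $\infty$. Then $G$ is sectorial on $\bar{\mathbb C}_+$, and its phases can be chosen continuously there. With this choice,*
$$\phi(G(s))\prec\Phi_s(p_G),\qquad s\in\mathbb C_+.\tag{12}$$

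*Proof.* Follow the center $(\bar\phi(G)+\underline\phi(G))/2$ continuously once around the axis. It changes by $2\pi\nu$ for some integer $\nu$, and the argument of $\det G$ then changes by $2\pi n\nu$. The argument principle gives $\nu=0$.

Hence the center can be approximated uniformly on the axis by $\operatorname{Im}q$, with $q\in\mathcal A$. For a good enough approximation, $e^{-q}G$ is accretive on the axis. By the minimum principle it is accretive on $\bar{\mathbb C}_+$. This proves the first assertion. By (5), we may now assume that $G$ itself is accretive there.

On $\mathcal S$, put $M(w)=G(\bar w)^{-*}G(w)$. Both factors are accretive. By Lemma 1(b) and compactness, the principal logarithm $L=\log M$ is bounded and analytic. The entries of $\operatorname{Im}\lambda(L(x))$ are those of $2\phi(G(x))$. On the two lines, Lemma 1 gives
$$\operatorname{Im}\lambda(L(jy))\prec p_l(y)+p_l(-y),\qquad
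\operatorname{Re}\lambda(L(\tfrac\pi2+jy))\prec p_h(y)+(-p_h(-y))^\downarrow.$$
Recall that $\chi_l$ is even and $\chi_h$ is odd. Lemma 4 and (1) therefore yield
$$2\phi(G(x))\prec2\int[\chi_lp_l]^\downarrow dy+2\int[\chi_hp_h]^\downarrow dy,$$
which is (12). ∎

**Example 2.** Relation (12) can fail for a real, minimum-phase, band-sectorial system, even at a point where it is sectorial. Take $\omega_c=1$ and
$$G_t(s)=\begin{bmatrix}1&2tf(s)\\0&1\end{bmatrix},\qquad f(s)=\frac{s^2+s+1}{(1+s/4)^2},\qquad0<t<1.$$
The numerical range of $G_t$ is the disk with center $1$ and radius $t|f|$. So its phases are $\pm\arcsin(t|f|)$ wherever $t|f|<1$.

On the low band,
$$|f(j\omega)|^2=\frac{1-\omega^2+\omega^4}{(1+\omega^2/16)^2}\le1-\frac{\omega^2}{17}.$$
Hence $G_t$ is band-sectorial and $\bar\phi(G_t(j\omega))\le\pi/2-|\omega|/5$. On the high band $|f|\le16$, so the logarithmic gains have modulus at most $\log33$.

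Let $a>0$. On the low band, $\operatorname{Im}k_a$ has integral $1$ and is at least $a/(\pi(a^2+\omega^2))$. On the high band, $|\operatorname{Im}k_a|$ has integral at most $2ar(a)/\pi$. For every $t$, the first entry of $\Phi_a(p_{G_t})$ is therefore at most
$$\frac\pi2-\frac a{5\pi}\log(1+a^{-2})+\frac{2ar(a)}\pi\log33.$$
Fix $a$ so small that this number is less than $\pi/2$. Since $f(a)>1$, we may let $t\uparrow1/f(a)$. Then $\bar\phi(G_t(a))\uparrow\pi/2$, which violates (12).

## V. Application: Limits on Gain and Tracking

### A. A Sharp Bound from One Sector and One Gain

Constant phase and gain bounds on the two bands are the type of property treated by the bounded & sectored real lemma of [4]. They imply the following bound, which does not depend on $n$.

**Corollary 1.** *Let $G$ be a system, $\gamma>0$ and $\alpha\in[0,\pi/2]$. Suppose that $\mathcal W(G(j\omega))$ lies in the closed sector $\{0\}\cup\{|\angle\lambda|\le\alpha\}$ on $\Omega_l$, and that $\bar\sigma(G(j\omega))\le\gamma$ on $\Omega_h$. Let $\vartheta$ be the angle subtended by the segment $j\Omega_l$ at $s\in\mathbb C_+$. Then*
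$$\bar\sigma(G(s))\le\gamma\Big(\tan\frac{\pi+\vartheta}4\Big)^{2\alpha/\pi}.$$
*The bound is sharp for every $n$ and $s$. For real $s$, it is sharp among real systems.*

*Proof.* Apply Theorem 1 and (2) to the band-sectorial system $G+\epsilon I$, and let $\epsilon\downarrow0$. This gives the bound $\gamma\cot(x/2)^{2\alpha/\pi}$, and $x=(\pi-\vartheta)/2$.

For $\alpha=0$, equality holds for $G=\gamma I$. For $\alpha>0$, apply Theorem 2 with $n=1$. Use a constant gain just below $\gamma$, and a continuous phase in $(-\alpha,\alpha)$ that is close to $\alpha\operatorname{sgn}\operatorname{Re}k_s$ outside a short interval. This phase can be chosen odd when $s$ is real. Multiply the resulting scalar system by $I$. ∎

### B. Feedback Loops

Let $P=(1+1/s)^{\nu_1}P_0$ and $C=(1+1/s)^{\nu_2}C_0$, where $\nu_1,\nu_2$ are nonnegative integers. Assume that $P_0$ and $C_0$ are real band-sectorial systems that are accretive at $s=0$, with phases continued from there. The product $PC$ need not be sectorial.

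**Corollary 2.** *Let $\theta\in(0,\pi]$ and $\gamma>0$. Suppose that*
$$\begin{aligned}
\underline\phi(P(j\omega))+\underline\phi(C(j\omega))&\ge-\theta,&&0<\omega<\omega_c,\\
\bar\sigma(P(j\omega))\,\bar\sigma(C(j\omega))&\le\gamma,&&\omega>\omega_c.
\end{aligned}\tag{13}$$
*Then, for every $a>0$,*
$$\bar\sigma(P(a))\,\bar\sigma(C(a))\le B(a):=\gamma\Big(\frac{\omega_c+\sqrt{\omega_c^2+a^2}}a\Big)^{2\theta/\pi},$$
*and $B(a)$ cannot be reduced. If the negative feedback loop is stable, then the zero-state tracking error $e$ for a unit step reference in any direction satisfies*
$$\int_0^\infty\|e(t)\|^2dt\ge\frac2{a\,(1+B(a))^2}.$$

*Proof.* On the low band, $\operatorname{Re}k_a$ is odd and is negative for $\omega>0$. Also $\bar\phi(P(-j\omega))=-\underline\phi(P(j\omega))$, and likewise for $C$. By (13) and (2), the first entries of $\Gamma_a(p_P)$ and $\Gamma_a(p_C)$ add up to at most $\log B(a)$. Theorem 1 and the remark after it give the gain bound.

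For sharpness, take $C=I$ and let $P$ be a scalar system times $I$, obtained from Theorem 2. Use a gain just below $\gamma$, and an odd continuous phase in $(-\theta,\theta)$ that is close to $-\theta$ on most of $(0,\omega_c)$.

For a unit vector $v$, the Laplace transform of the step error is $E(s)=(I+P(s)C(s))^{-1}v/s$. Thus $\|E(a)\|\ge1/(a(1+B(a)))$. The Cauchy–Schwarz inequality gives $\int_0^\infty\|e\|^2dt\ge2a\|E(a)\|^2$. ∎

The function $B$ is Bode's ideal cut-off characteristic after the inversion $s\mapsto\omega_c^2/s$, with the sign of the exponent reversed. So under (13), coupling between channels cannot raise the loop gain at a positive real point above the SISO optimum.

The frequency-domain inequalities of [4, Theorem 1] imply (13) with $\theta=\pi$ and $\gamma=1$. Taking $a=2\sqrt2\,\omega_c$ then gives $B(a)=2$. Every stable loop of the above form that satisfies those inequalities therefore has
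$$\int_0^\infty\|e(t)\|^2dt\ge\frac1{9\sqrt2\,\omega_c}$$
in every reference direction, whatever the number of channels and the order of the controller. We do not claim that this last constant is optimal.
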